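\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}

\title{A sharp Chernoff bound for change point localization, and inference on small nonparametric changes under mixing conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how short an interval can be and still contain a change point with a given probability. For independent observations with known pre- and post-change laws at Chernoff information $I$, the minimax probability that an interval of $w$ consecutive times misses the change is at most $e^{-wI}$. This holds for every $w$, every sample size and every pair of laws, and for each $w$ and $I$ some pair attains it in the limit of long samples.

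We then consider a piecewise stationary, exponentially $\alpha$-mixing series of length $T$ in $\mathbb R^p$. Its densities are unknown, compactly supported and H\"older of order $r\le2$, its change points are spaced proportionally to $T$, and dependence inflates variances of sums by a factor of at most $\tau$. If $I\to0$ and $IT^{r/(r+p)}\to\infty$, we construct intervals with asymptotic coverage at least $1-\delta$ and length at most $(1+o_p(1))\,\tau\log(1/\delta)/I$. No Brownian limit is assumed. For integer $\tau$ and a large enough H\"older constant the result is exact: the minimax probability of an error larger than $x/I$ tends to $e^{-2x/\tau}$, and the order $T^{-r/(r+p)}$ cannot be lowered. For independent data the upper bounds and the exact risk extend to jumps that do not vanish.
\end{abstract}

\section{Introduction}

We study the exact accuracy with which a change in distribution can be dated when the distributions are unknown and the data are serially dependent.

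The observations $X_1,\dots,X_T\in\mathbb R^p$ have strong mixing coefficients satisfying
\begin{equation}\label{mix}
\alpha_j\le c_0e^{-c_1j},\qquad j\ge1,
\end{equation}
for constants $c_0,c_1>0$. There are times $0=\eta_0<\eta_1<\dots<\eta_K<\eta_{K+1}=T$ and densities $f_0,\dots,f_K$, with $f_{k-1}\ne f_k$, such that
\begin{equation}\label{model}
X_t\text{ has density }f_k\quad\text{for }\eta_k<t\le\eta_{k+1}.
\end{equation}
The goal is a short confidence interval for each $\eta_k$. This is the problem posed by Madrid Padilla, Xu, Wang, Madrid Padilla and Yu (2023), henceforth MXWMY.

The existing theory leaves three gaps. First, minimax results typically identify the localization error only up to constants or logarithms (Madrid Padilla et al., 2022; Verzelen et al., 2023), so they do not provide an interval. Second, intervals are usually built from limiting distributions (Yao, 1987; D\"umbgen, 1991; MXWMY). When the jump does not vanish, the limit depends on the whole data-generating mechanism, a lack of universality that MXWMY list among their open problems. Third, in a nonparametric model a vanishing jump need not lead to Brownian motion. If $f_1=(1-\lambda)f_0+\lambda\psi$, where $\psi$ is a new mode and $\lambda\to0$, then the informative observations arrive as a Poisson process, and under dependence they can arrive in clusters.

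We show that one inequality covers all of these cases. If the jump is measured by the Chernoff information $I$, then for independent data the best interval of $w$ times misses the change with probability at most $e^{-wI}$, with no constant in front. For small changes under dependence, $I$ is replaced by $I/\tau$, where $\tau$ bounds the inflation of variances. The hardest case is the appearance of a rare new mode, for which the limit is of Poisson type.

Section 2 gives the assumptions and a summary. Section 3 describes the procedure, Section 4 states the results and compares them with earlier work, and Section 5 concludes. The proofs are in the appendices.

\subsection{Notation}

For probability densities $f,g$ with respect to a common measure, and $0<s<1$, put
\[
H(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad D_s(f,g)=1-\int f^{1-s}g^s,\qquad D=\sup_{0<s<1}D_s .
\]
The Chernoff information is $I(f,g)=-\log(1-D(f,g))$. Total variation distance is $\TV(f,g)=\frac12\int|f-g|$. The function $s\mapsto D_s$ is concave and nonnegative, and $D_{1/2}=H/2$. Together with the Cauchy--Schwarz inequality, this gives
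\begin{equation}\label{basic}
\TV^2/2\le H/2\le D\le H,\qquad D\le I,\qquad I/D\to1\ \text{ as } I\to0 .
\end{equation}
For $0<\beta<1$, with the convention $0/0=0$, let
\[
\Lambda_\beta(f,g)=\int\frac{(g-f)^2}{(1-\beta)f+\beta g}.
\]
Since $H\le\int(g-f)^2/(f+g)\le2H$, we have
\begin{equation}\label{lam}
H\le\Lambda_\beta\le\frac{2H}{\min(\beta,1-\beta)},\qquad\beta(1-\beta)\Lambda_\beta\le2H .
\end{equation}

The class $\mathcal H^r(L)$ consists of functions on $\mathbb R^p$ that differ at $x$ from their Taylor polynomial at $x_0$ by at most $L|x-x_0|^r$, for all $x,x_0$. The degree of the polynomial is the largest integer less than $r$. The coefficient $\alpha_j$ is the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $t$, $A\in\sigma(X_s:s\le t)$ and $B\in\sigma(X_s:s\ge t+j)$. Intervals are sets of consecutive integers, and $|W|$ is the number of elements of $W$. The letter $C$ denotes constants that do not depend on $T$.

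\section{Model setup}

The law of the data, including the densities and the change points, may depend on $T$. The dimension and the constants below do not.

\begin{assumption}\label{A1}
The data satisfy \eqref{mix}, \eqref{model} and the following.

\noindent{\bf a.} Each $f_k$ is supported in $[0,1]^p$ and belongs to $\mathcal H^r(L)$, where $0<r\le2$.

\noindent{\bf b.} Within each segment $(\eta_k,\eta_{k+1}]$ the series is strictly stationary.

\noindent{\bf c.} There is $\tau\ge1$ such that, for every bounded measurable $\phi$ and every interval $S$ contained in one segment,
\[
\Var\Big(\sum_{t\in S}\phi(X_t)\Big)\le\tau\sum_{t\in S}\Var\,\phi(X_t).
\]

\noindent{\bf d.} $\min_k(\eta_{k+1}-\eta_k)\ge\vartheta T$ for some $\vartheta\in(0,1/2)$.
\end{assumption}

The constant $\tau$ plays the role of a long-run variance. It equals $1$ for independent data. In general one may take $\tau=1+2\sum_{j\ge1}\rho_j$, where $\rho_j$ bounds the maximal correlation between $X_t$ and $X_{t+j}$. The dependence may change together with the density, and dependence across a change point is restricted only by \eqref{mix}.

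The size of the $k$th jump is
\[
I_k=I(f_{k-1},f_k).
\]
MXWMY use $\kappa_k=\|f_k-f_{k-1}\|_{L_2}$. If $F$ bounds the densities, then \eqref{basic} gives $I_k\ge\kappa_k^2/(8F)$. When the change occurs where the densities are small, $I_k$ can be of much larger order than $\kappa_k^2$.

\subsection{Summary of the results}

\begin{itemize}
\item For independent data with known laws, the minimax probability of missing the change with an interval of $w$ times is at most $e^{-wI}$, and this cannot be improved for any $w$ or $I$ (Theorem \ref{T1}). The proof shows that the optimal miss probability is supermultiplicative in $w$.
\item Under Assumption \ref{A1}, when $T^{-r/(r+p)}\ll I_k\ll1$, we construct intervals with uniform asymptotic coverage at least $1-\delta$ and length at most $(1+o_p(1))\tau\log(1/\delta)/I_k$ (Theorem \ref{T2}). The densities, the dependence and $K$ are unknown. For independent data the jumps need not vanish (Theorem \ref{T3}).
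\item For integer $\tau$ and large enough $L$, the minimax probability of an error larger than $x/I$ tends to $e^{-2x/\tau}$ in that range of jumps. It tends to $1$ when $T^{-1}\ll I\ll T^{-r/(r+p)}$ (Theorem \ref{T4}).
\end{itemize}

\section{Most probable windows and their data-driven version}

The procedure has two building blocks. The first is the Bayes rule for a uniform prior.

\begin{definition}[Most probable window]\label{D1}
Let $f,g$ be densities and let $1\le w\le N$. For observations $Y_1,\dots,Y_N$ put
\[
Z_u=\prod_{i\le u}f(Y_i)\prod_{i>u}g(Y_i),\qquad u=1,\dots,N.
\]
A most probable window is an interval $W\subset[1,N]$ with $|W|=w$ that maximizes $\sum_{u\in W}Z_u$. Let $U$ be uniform on $[1,N]$ and, given $U=u$, let the observations have joint density $Z_u$. The miss probability is $q_{w,N}(f,g)=\PP(U\notin W)$.
\end{definition}

\begin{definition}[Binned kernel estimator]\label{D2}
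Let $h=T^{-1/(r+p)}$ and $\mathcal K(x)=\prod_{i=1}^p(1-|x_i|)_+$, and let $[X_t]$ be a point of $h\mathbb Z^p$ nearest to $X_t$. For an interval $S$ put
\[
\widehat f_S(x)=\frac1{|S|h^p}\sum_{t\in S}\mathcal K\Big(\frac{x-[X_t]}h\Big).
\]
\end{definition}

Under dependence the product of the marginal densities is not the likelihood. We therefore compress the series into short blocks, estimate the law of a block before and after the change, and apply Definition \ref{D1} to the blocks.

\medskip
\noindent{\bf Algorithm 1.} The inputs are the data, $r$, $\vartheta$, a number $\gamma_T>1$ and integers $J,n\ge2$. Put $\omega_T=T^{-r/(r+p)}$, $m=\lfloor\vartheta T/10\rfloor$ and $N=n^4$. All random draws are independent of each other and of the data.

\begin{enumerate}
\item \emph{Detection.} Split $[1,T]$ into $M=\lceil\gamma_T^{1/8}\rceil$ intervals $S_1,\dots,S_M$ whose lengths differ by at most one. Flag $S_i$, $1<i<M$, if $H(\widehat f_{S_{i-1}},\widehat f_{S_{i+1}})>\gamma_T^{1/2}\omega_T$. Let $\widehat K$ be the number of maximal runs of flagged intervals. For the $k$th run, let $o$ be its first time plus a uniform integer in $[-m,m]$, and carry out Steps 2--5.

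\item \emph{Scores.} Compute $\widehat f^-$ from $(o-8m,o-7m]$ and $\widehat f^+$ from $(o+7m,o+8m]$. Put
\[
\widehat H=H(\widehat f^-,\widehat f^+),\qquad\phi_\beta=\frac{\widehat f^+-\widehat f^-}{(1-\beta)\widehat f^-+\beta\widehat f^+}.
\]

\item \emph{Pilot estimate.} Let $\check\eta$ minimize $\sum_{o-2m<t\le s}\phi_{1/2}(X_t)$ over the multiples $s$ of $\lceil1/\widehat H\rceil$ in $(o-2m,o+2m]$.

\item \emph{Block laws.} Put $b=\lceil1/(n^2\widehat H)\rceil$. Summarize each block $B=((i-1)b,ib]$ by
\[
V_B=(b\widehat H)^{-1/2}\sum_{t\in B}\big(\phi_{j/J}(X_t)\big)_{j=1}^{J-1}.
\]
Let $\overline V_B$ be $V_B$ with each coordinate rounded to the grid $\{i/\ell:|i|\le\ell^2\}$, where $\ell=\lceil\log T\rceil$. Let $\widehat g^-$ and $\widehat g^+$ be the averages of the $\mathcal N(\overline V_B,J^{-1}\mathrm{Id})$ densities over the blocks in $(o-6m,o-5m]$ and in $(o+5m,o+6m]$, respectively. Write $\widehat q_w=q_{w,N}(\widehat g^-,\widehat g^+)$.

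\item \emph{Window.} Take $N$ consecutive blocks, placed so that the block containing $\check\eta$ has a uniformly random position among them. Add independent $\mathcal N(0,J^{-1}\mathrm{Id})$ noise to their summaries $\overline V_B$ to obtain $Y_1,\dots,Y_N$. Find a most probable window of width $w$ for $(\widehat g^-,\widehat g^+)$. Output the union $\widehat W_k$ of its $w$ blocks and the block that follows them.
\end{enumerate}
If a step is undefined, or the blocks of Step 5 do not fit in $(o-3m,o+3m]$, output $[1,T]$.

\medskip
There are two rules for the width $w$.
\begin{itemize}
\item For a \emph{confidence interval} of level $1-\delta$, take the smallest $w\in[n,N]$ with $\widehat q_w\le\delta$. It exists because $\widehat q_N=0$.
\item For a \emph{point estimator} with integer tolerance $\epsilon\ge0$, take the point of $[n,N]$ nearest to $\lfloor(2\epsilon+1)/b\rfloor-1$. Let $\widehat\eta_k$ be an integer nearest to the midpoint of $\widehat W_k$. This estimator depends on $\epsilon$.
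\end{itemize}

For independent data no blocking is needed. {\bf Algorithm 2} is Algorithm 1 with $b=1$, $N=n^2\lceil1/\widehat H\rceil$ and $\widehat g^\pm=\widehat f^\pm$. It uses the raw observations as $Y_1,\dots,Y_N$ and appends no extra block. Its two widths are $\min\{w\ge1:\widehat q_w\le\delta\}$ and $\min(2\epsilon+1,N)$.

\section{Localization bounds and confidence intervals}

\subsection{A Chernoff bound for localization}

\begin{theorem}\label{T1}
Let $f,g$ be probability densities on an arbitrary measure space, and let $I=I(f,g)$.

\noindent{\bf a.} $q_{w,N}(f,g)\le e^{-wI}$ for all $1\le w\le N$.

\noindent{\bf b.} Under $\PP_\eta$, let $Y_1,\dots,Y_T$ be independent, with density $f$ up to time $\eta$ and density $g$ afterwards. For all $T,w\ge1$,
\begin{equation}\label{chernoff}
\inf_{\widehat W}\ \max_{0\le\eta\le T}\PP_\eta(\eta\notin\widehat W)\le e^{-wI},
\end{equation}
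where the infimum is over randomized data-dependent intervals with $|\widehat W|=w$.

\noindent{\bf c.} If $g=e^{-I}f+(1-e^{-I})\psi$, where $0<I<\infty$ and $\psi$ is a density with $f\psi=0$, then $I(f,g)=I$ and the left side of \eqref{chernoff} is at least $e^{-wI}-e^{-(T+1)I}$.
\end{theorem}

Chernoff's (1952) inequality gives the same bound $e^{-wI}$ for the sum of the two errors in testing one candidate date against another that is $w$ steps away. Theorem \ref{T1} says that this bound survives unchanged when all dates compete at once.

\subsection{Unknown densities and dependent data}

\begin{assumption}[Jump sizes]\label{A2}
\ \\
{\bf a.} (Signal-to-noise ratio) $\min_kI_k\ge\gamma_T\omega_T$, where $\gamma_T\to\infty$, arbitrarily slowly, and $\gamma_T\omega_T\to0$.

\noindent{\bf b.} (Vanishing regime) $\max_kI_k\le\bar I_T$, where $\bar I_T\to0$.
\end{assumption}

Below, $k>\widehat K$ counts as a failure to cover or estimate $\eta_k$.

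\begin{theorem}\label{T2}
Fix $\delta\in(0,1)$. There are tuning sequences $J_T,n_T$ and a sequence $\zeta_T\to0$, depending only on $\delta$, $p$ and the constants and sequences in Assumptions \ref{A1} and \ref{A2}, with the following property. For every law satisfying these assumptions, Algorithm 1 has $\PP(\widehat K=K)\ge1-\zeta_T$, and for every $k\le K$:

\noindent{\bf a.} The confidence interval satisfies
\[
\PP(\eta_k\in\widehat W_k)\ge1-\delta-\zeta_T,\qquad
\PP\Big(|\widehat W_k|\le(1+\zeta_T)\frac{\tau\log(1/\delta)}{I_k}\Big)\ge1-\zeta_T .
\]

\noindent{\bf b.} For every integer $\epsilon\ge0$, the estimator with tolerance $\epsilon$ satisfies
\[
\PP(|\widehat\eta_k-\eta_k|>\epsilon)\le\exp\{-(2\epsilon+1)I_k/\tau\}+\zeta_T .
\]
\end{theorem}

Assumption \ref{A1}{\bf c} concerns only variances, yet it controls a Chernoff exponent. The reason is that $D_s$ is an average of the divergences $\beta(1-\beta)\Lambda_\beta$, and each of these is bounded below by means and variances. This is why a block is summarized by several scores $\phi_\beta$.

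\begin{theorem}\label{T3}
Suppose that the observations are independent and that Assumptions \ref{A1} and \ref{A2}{\bf a} hold, with no upper bound on the jumps. Then the conclusions of Theorem \ref{T2} hold for Algorithm 2, with $\tau=1$ and with the length bound replaced by $1+(1+\zeta_T)\log(1/\delta)/I_k$.
\end{theorem}

\subsection{The exact minimax risk}

Define
\[
\mathfrak R_T(\epsilon,c)=\inf_{\widehat\eta}\ \sup\ \PP(|\widehat\eta-\eta_1|>\epsilon),
\]
where the infimum is over randomized estimators and the supremum is over laws satisfying Assumption \ref{A1} with $K=1$ and $I_1=c$. Let $\mathfrak R_T^{\rm ind}$ be the same risk for independent observations.

\begin{theorem}\label{T4}
There is $L_0=L_0(r,p)$ such that the following hold for $L\ge L_0$.

\noindent{\bf a.} (Vanishing regime) Let $\tau$ be an integer. Let $c_T\to0$ and $Tc_T\to\infty$, and let $\epsilon_T$ be integers with $\epsilon_Tc_T\to x\in(0,\infty)$. Then
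\[
\mathfrak R_T(\epsilon_T,c_T)\to
\begin{cases}
e^{-2x/\tau}&\text{if }c_TT^{r/(r+p)}\to\infty,\\
1&\text{if }c_TT^{r/(r+p)}\to0.
\end{cases}
\]

\noindent{\bf b.} (Non-vanishing regime) For fixed $c\in(0,\infty)$ and fixed integer $\epsilon\ge0$, we have $\mathfrak R_T^{\rm ind}(\epsilon,c)\to e^{-(2\epsilon+1)c}$.
\end{theorem}

Thus the length in Theorem \ref{T2}{\bf a} is optimal for integer $\tau$. If an interval has uniform asymptotic coverage $1-\delta$, and has length at most $y/I_1$ with probability tending to one uniformly, then applying part {\bf a} to its midpoint gives $y\ge\tau\log(1/\delta)$. We make no claim about expected length. For non-integer $\tau$, our bounds place the limit points of the risk in the first case of part {\bf a} between $e^{-2x/\lfloor\tau\rfloor}$ and $e^{-2x/\tau}$.

\subsection{Discussion}

{\bf Tuning parameters.} The bandwidth $h$ balances bias and variance in Hellinger distance. The integer $J$ controls the information lost in summarizing a block, and $n$ controls the block length and the search range. The proof shows that large fixed values achieve any prescribed accuracy, and then lets them grow slowly. It gives no explicit growth rate. The algorithms do not use $\tau$ or $I_k$.

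\medskip\noindent{\bf Comparison with Brownian calibration.} For a small Gaussian mean shift in independent data, $8I$ times the error of the maximum likelihood estimator converges to the maximizer of $\mathbb B(u)-|u|/2$, where $\mathbb B$ is a two-sided Brownian motion (Yao, 1987). The resulting $95\%$ and $99\%$ intervals have lengths $2.76/I$ and $4.94/I$. Our bounds are $3.00/I$ and $4.61/I$. At $95\%$ the Brownian length is too short to be valid in general: in the model of Theorem \ref{T1}{\bf c}, no interval of that length has uniform asymptotic coverage above $93.7\%$. At $99\%$ our interval is the shorter one, even in the Gaussian model.

\medskip\noindent{\bf Related work.} MXWMY state a limit law at the scale $\kappa_k^{-2-p/r}$. Since $I_k\ge\kappa_k^2/(8F)$, our intervals have length $O_p(\kappa_k^{-2})$. For $r\le2$, the signal-to-noise condition that they introduce for inference (their Assumption 4) implies our Assumption \ref{A2}{\bf a}. We do not need their bounded pair densities, although the laws in our lower bounds have them. We do add Assumptions \ref{A1}{\bf b} and \ref{A1}{\bf c}, and we do not exploit smoothness beyond $r=2$.

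Luo et al.\ (2026) and Cai and Zhou (2026) develop inference under dependence for changes in moments and for nonstationary series, respectively. Hore and Ramdas (2026) give distribution-free confidence sets when the segments are exchangeable. Our focus is the exact minimax length.

For independent data, Hinkley (1970) derived the error law of the maximum likelihood estimator, Cobb (1978) advocated inference from the normalized likelihood, and Ritov (1990) treated efficient estimation with unknown distributions. Poisson and compound Poisson limits of change point likelihood ratios are studied by Dachian (2010) and Dachian and Negri (2011). The closest predecessors of Theorem \ref{T1} are Korostelev (1997) and Puhalskii and Spokoiny (1998), who show that Chernoff information governs the large-deviation exponent of the minimax risk. An exponent does not determine the risk when $wI$ is bounded, which is the range relevant to confidence intervals. To our knowledge, inequality \eqref{chernoff} and the supermultiplicativity behind it are new. The integral representation in Lemma \ref{Lgrid} is standard for operator convex divergences, and its use to compare divergences follows Choi, Ruskai and Seneta (1994).

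\section{Conclusion}

The error law of a change point estimator is not universal, but the best achievable error obeys a universal bound. The bound has a closed form and is sharp. It can be attained without knowing the densities, for all jumps above the signal-to-noise threshold under independence and for vanishing ones under Assumption \ref{A1}.

Our results do not cover non-vanishing jumps under dependence or spacings of smaller order than $T$. They also leave open the exact risk for non-integer $\tau$ and the sharp signal-to-noise threshold for $r>2$. We have not examined the numerical performance of the procedure.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Cai, L. and Zhou, Z. (2026). Recursive multiple change point detection of nonstationary time series: instability tests, estimation and confidence intervals. arXiv:2608.13352.
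\item Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.} 23.
\item Choi, M.-D., Ruskai, M. B. and Seneta, E. (1994). Equivalence of certain entropy contraction coefficients. \emph{Linear Algebra Appl.} 208/209.
\item Cobb, G. W. (1978). The problem of the Nile: conditional solution to a changepoint problem. \emph{Biometrika} 65.
\item Dachian, S. (2010). On limiting likelihood ratio processes of some change-point type statistical models. \emph{J. Statist. Plann. Inference} 140.
\item Dachian, S. and Negri, I. (2011). On compound Poisson processes arising in change-point type statistical models as limiting likelihood ratios. \emph{Stat. Inference Stoch. Process.} 14.
\item D\"umbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. \emph{Ann. Statist.} 19.
\item Hinkley, D. V. (1970). Inference about the change-point in a sequence of random variables. \emph{Biometrika} 57.
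\item Hore, R. and Ramdas, A. (2026). Conformal changepoint localization. arXiv:2602.06267.
\item Korostelev, A. (1997). Minimax large deviations risk in change-point problems. \emph{Math. Methods Statist.} 6.
\item Luo, X., Xu, C., Xu, H., Madrid Padilla, C. M. and Wang, D. (2026). Optimal detection of general moment changes: simultaneous mean and covariance change detection and beyond. arXiv:2609.36594.
\item Madrid Padilla, C. M., Xu, H., Wang, D., Madrid Padilla, O. H. and Yu, Y. (2023). Change point detection and inference in multivariable nonparametric models under mixing conditions. arXiv:2301.11491.
\item Madrid Padilla, O. H., Yu, Y., Wang, D. and Rinaldo, A. (2022). Optimal nonparametric multivariate change point detection and localization. \emph{IEEE Trans. Inform. Theory} 68.
\item Puhalskii, A. and Spokoiny, V. (1998). On large-deviation efficiency in statistical inference. \emph{Bernoulli} 4.
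\item Ritov, Y. (1990). Asymptotic efficient estimation of the change point with unknown distributions. \emph{Ann. Statist.} 18.
\item Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions.} Cambridge University Press.
\item Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \emph{Ann. Statist.} 51.
\item Yao, Y.-C. (1987). Approximating the distribution of the maximum likelihood estimate of the change-point in a sequence of independent random variables. \emph{Ann. Statist.} 15.
\end{list}}

\appendix
\section*{Appendices}

\section{Proof of Theorem \ref{T1}}

Write $\rho=e^{-I}$. We may assume $\rho<1$. Let $P_u$ be the law with density $Z_u$. Integrals in this appendix are over $(Y_1,\dots,Y_N)$, with respect to the dominating product measure.

\medskip\noindent{\bf Step 1: two expressions for the miss probability.}
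For an interval $S\subset[1,N]$ put
\[
\mathcal M_w(S)=\min_{|W|=w}\ \sum_{u\in S\setminus W}Z_u,
\]
where $W$ ranges over intervals of integers, and $\mathcal M_w(\emptyset)=0$. Then $q_{w,N}=N^{-1}\int\mathcal M_w([1,N])$. Define the increments from the left and from the right,
\[
A_u^w=\mathcal M_w([1,u])-\mathcal M_w([1,u-1]),\qquad
B_u^w=\mathcal M_w([u,N])-\mathcal M_w([u+1,N]).
\]
Both lie in $[0,Z_u]$. On $\{Z_u>0\}$, put $R_i=Z_{u-i}/Z_u$ for $0\le i<u$. We have $A_u^w=0$ for $u\le w$, while for $u>w$
\begin{equation}\label{incr}
\frac{A_u^w}{Z_u}=1-\Big(R_0+\dots+R_{w-1}-\max_{1\le i\le u-w}(R_i+\dots+R_{i+w-1})\Big)_+ .
\end{equation}
Hence $A_u^w/Z_u$ depends only on $Y_1,\dots,Y_u$. In the same way, $B_u^w/Z_u$ depends only on $Y_{u+1},\dots,Y_N$.

Under $P_u$ the $R_i$ are partial products of independent copies of $g(Y)/f(Y)$, with $Y\sim f$. For all $u$ they can therefore be realized as initial pieces of one infinite sequence, and then \eqref{incr} is nondecreasing in $u$. So $a_w(u):=\int A_u^w=\EE_{P_u}(A_u^w/Z_u)$ is nondecreasing in $u$ and does not depend on $N$. By symmetry, $\int B_u^w=b_w(N+1-u)$ for a nondecreasing function $b_w$. Telescoping gives
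\[
q_{w,N}=\frac1N\sum_{u=1}^Na_w(u)=\frac1N\sum_{u=1}^Nb_w(u).
\]
Consequently $a_w(u)$, $b_w(u)$ and $q_{w,N}$ increase to a common limit $q_w$.

\medskip\noindent{\bf Step 2: supermultiplicativity.}
Let $W=(j-w,j+w']\subset[1,N]$ be an interval of width $w+w'$. Splitting at $j$,
\[
\sum_{u\notin W}Z_u\ \ge\ \mathcal M_w([1,j])+\mathcal M_{w'}([j+1,N])
=\sum_{u\le j}A_u^w+\sum_{u>j}B_u^{w'}
\ \ge\sum_{u:\,Z_u>0}Z_u\cdot\frac{A_u^w}{Z_u}\cdot\frac{B_u^{w'}}{Z_u}.
\]
The last expression does not depend on $W$, and its two ratios are independent under $P_u$. Minimizing over $W$ and integrating, we obtain
\[
q_{w+w',N}\ge\frac1N\sum_{u=1}^Na_w(u)\,b_{w'}(N+1-u).
\]
Letting $N\to\infty$ yields
\begin{equation}\label{super}
q_{w+w'}\ge q_w\,q_{w'}.
\end{equation}

\medskip\noindent{\bf Step 3: proof of a.}
For $u\ne v$, Markov's inequality applied to $(Z_v/Z_u)^s$ and optimized over $s$ gives
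\begin{equation}\label{pair}
P_u(Z_v\ge Z_u)\le\rho^{|v-u|}.
\end{equation}
Consider the set of $u$ such that $Z_u>Z_v$ whenever $|v-u|\ge w$. Any two of its elements are less than $w$ apart, so it lies in an interval of width $w$. By \eqref{pair} and the optimality of the most probable window, $q_w\le2\rho^w/(1-\rho)$. With \eqref{super}, for every integer $i\ge1$,
\[
q_w^{\,i}\le q_{iw}\le\frac{2\rho^{iw}}{1-\rho}.
\]
Taking $i$th roots and letting $i\to\infty$ gives $q_{w,N}\le q_w\le\rho^w$.

\medskip\noindent{\bf Step 4: proof of b.}
Draw $V$ uniformly from $[1,l]$. Put $V$ simulated observations from $f$ before the data and $l-V$ from $g$ after it. The new sequence has length $N=T+l$, and its change point $\eta+V$ is uniform on $l$ of the $N$ positions. Its most probable window, shifted back by $V$, misses $\eta$ with probability at most $(N/l)\,q_{w,N}\le(1+T/l)\rho^w$. Let $l\to\infty$.

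\medskip\noindent{\bf Step 5: proof of c.}
Here $\int f^{1-s}g^s=\rho^s$, so $I(f,g)=I$. Since $g\ge\rho f$, we have $\PP_\eta\ge\rho^j\PP_{\eta+j}$ as measures. Suppose that an interval of width at most $w$ misses with probability at most $\mu$ at every date in $[t,t+l]$. Put $d=\lfloor l/w\rfloor+1$. The events $E_i=\{t+iw\in\widehat W\}$, $0\le i<d$, are disjoint, so
\[
1\ge\sum_{i<d}\PP_t(E_i)\ge\sum_{i<d}\rho^{iw}\,\PP_{t+iw}(E_i)\ge(1-\mu)\frac{1-\rho^{dw}}{1-\rho^w}.
\]
As $dw\ge l+1$, it follows that
\begin{equation}\label{lower}
\mu\ge\rho^w-\rho^{l+1}.
\end{equation}
Take $t=0$ and $l=T$. \qed

\section{Proofs of Theorems \ref{T2} and \ref{T3}}

The lemmas used here are proved in Appendix D.

\subsection*{Proof of Theorem \ref{T2}}

Until Step 7, $J$ and $n$ are fixed. To obtain uniform statements, we argue along an arbitrary sequence of laws satisfying the assumptions, of indices $k$ and of tolerances $\epsilon$. Write $\eta=\eta_k$, $f^-=f_{k-1}$, $f^+=f_k$, $I=I_k$ and $H=H(f^-,f^+)$. By \eqref{basic}, $H\ge\gamma_T\omega_T/2$ for large $T$, and $H\to0$.

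\medskip\noindent{\bf Step 1: detection.}
Call $S_i$ pure if it lies in one segment. By Lemma \ref{Lkde}, the sum over pure $S_i$ of the errors of $\widehat f_{S_i}$, measured by $H$, is $O_p(M^2\omega_T)=o_p(\gamma_T^{1/2}\omega_T)$. Since $\sqrt H$ is a metric, the following holds with probability tending to one: every $S_i$ containing a change point is flagged, and every other flagged interval is adjacent to such an $S_i$. Because $M\to\infty$, on this event $\widehat K=K$ and the $k$th run begins within $o(T)$ of $\eta$.

By Lemma \ref{Lshift}, at a cost $o(1)$ in total variation we may replace $o$ by $\eta$ plus the uniform shift. We condition on the shift, so that $o$ is deterministic and $|o-\eta|\le m$.

\medskip\noindent{\bf Step 2: decoupling.}
The rest of the algorithm uses five zones: the two intervals in its Step 2, the two in its Step 4, and $(o-3m,o+3m]$. They are at least $m$ apart. The two left zones lie in the segment before $\eta$, and the two right zones in the segment after it.

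Given the random draws, the output is determined by a transcript consisting of
\begin{itemize}
\item the bin counts defining $\widehat f^\pm$;
\item the grid counts defining $\widehat g^\pm$;
\item the pilot $\check\eta$ and the $N$ rounded summaries.
\end{itemize}
There are $O(T^{p/(r+p)})$ bins and $O(\ell^{2J})$ grid points, so the transcript takes $e^{o(T)}$ values. The event that it takes a given value is an intersection of five events, one for each zone. By \eqref{mix}, its probability differs from the product of their probabilities by at most $4c_0e^{-c_1m}$. Summing over the values, we may treat the zones as independent at a cost $o(1)$.

By Lemma \ref{Lkde}, $H(\widehat f^\pm,f^\pm)\le\gamma_T^{-1/2}H$ with probability tending to one. From now on we condition on estimates satisfying this bound, so that Lemma \ref{Lscore} applies. In particular
\[
\widehat H/H\to1,\qquad b\to\infty,\qquad bH\to n^{-2},\qquad b/m\to0,
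\]
and all steps of the algorithm are defined for large $T$.

\medskip\noindent{\bf Step 3: the pilot.}
Let $\Sigma_i$ be the increment of the pilot criterion over the $i$ grid steps that follow the first grid point at or after $\eta$. By Lemma \ref{Lscore}, the inequality $\Lambda_{1/2}\ge2H$ and Assumption \ref{A1}{\bf c}, for large $T$ we have $\EE\Sigma_i\ge i/2$ and $\Var(\Sigma_i-\Sigma_j)\le C|i-j|$, where $C=C(\tau)$.

Write $\widetilde\Sigma_i=\Sigma_i-\EE\Sigma_i$. If $\Sigma_i\le0$ with $l^2\le i<(l+1)^2$, then $|\widetilde\Sigma_{l^2}|\ge l^2/4$ or $|\widetilde\Sigma_i-\widetilde\Sigma_{l^2}|\ge l^2/4$. By Chebyshev's inequality and a union bound over these at most $2l+1$ values of $i$, this happens with probability at most $C/l^2$. Summing over $l$, and arguing in the same way to the left of $\eta$, we get
\begin{equation}\label{pilot}
\PP\big(|\check\eta-\eta|>y\lceil1/\widehat H\rceil\big)\le Cy^{-1/2},\qquad y\ge1.
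\end{equation}

Hence the blocks containing $\check\eta$ and $\eta$ are within $n^3$ blocks of each other, except with probability $Cn^{-1/2}$. By Lemma \ref{Lshift}, at a cost $Cn^{-1/2}$ we may assume that the block containing $\eta$ has position $U$ among the $N$ blocks, where $U$ is uniform on $[1,N]$ and independent of the data. This replacement does not affect $w$.

\medskip\noindent{\bf Step 4: the information in a block.}
Let $G_T^-$ and $G_T^+$ be the laws of $V_B$ plus $\mathcal N(0,J^{-1}\mathrm{Id})$ noise, for a block in the segment before and after $\eta$, respectively. For any square integrable $y$, the Cauchy--Schwarz inequality gives
\[
\Lambda_\beta(G_T^-,G_T^+)\ge\frac{\big(\int y\,dG_T^+-\int y\,dG_T^-\big)^2}{(1-\beta)\int y^2\,dG_T^-+\beta\int y^2\,dG_T^+}.
\]
Take $\beta=j/J$, let $y$ be the $j$th coordinate, and write $\Lambda=\Lambda_\beta(f^-,f^+)$. By Lemma \ref{Lscore}, the numerator is $(1+o(1))\,b^2\Lambda^2/(b\widehat H)$. By the same lemma and Assumption \ref{A1}{\bf c}, the denominator is at most
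\[
(1+o(1))\frac{\tau b\Lambda+b^2\Lambda^2}{b\widehat H}+\frac1J.
\]
Since $H\le\Lambda\le2JH$ by \eqref{lam},
\[
\Lambda_{j/J}(G_T^-,G_T^+)\ge(1+o(1))\,\frac{b\,\Lambda_{j/J}(f^-,f^+)}{\tau+2J/n^2+1/J},\qquad 1\le j<J.
\]
Fix $\zeta\in(0,1/2)$. By Lemma \ref{Lgrid} and \eqref{basic}, if first $J$ and then $n$ are large enough, then for large $T$
\begin{equation}\label{info}
I(G_T^-,G_T^+)\ge\theta:=(1-\zeta)\,bI/\tau .
\end{equation}

\medskip\noindent{\bf Step 5: limits of the block laws.}
For $v\in[0,1]$, let $V_v^\pm$ be defined like $V_B$, using only the first $\lfloor vb\rfloor$ terms of a block in the corresponding segment. Lemma \ref{Lscore} and Assumption \ref{A1}{\bf c} give
\begin{equation}\label{mom}
\EE|V_v^\pm-V_{v'}^\pm|^2\le C_J(|v-v'|+1/b),
\end{equation}
where $C_J$ depends on $J$ and $\tau$ but not on $n$. So every subsequence has a further subsequence along which the characteristic functions of $V_v^\pm$ converge, locally uniformly in $v$ and in their argument, to continuous limits. We work along such a subsequence. We also arrange that the fraction of the change block lying at or before $\eta$ converges to some $v_0$.

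By \eqref{mom}, deleting at most $\lceil\sqrt b\rceil$ consecutive terms changes a normalized sum by $o_p(1)$. Since $\alpha_{\lceil\sqrt b\rceil}\to0$, the joint characteristic function of the sums over a fixed number of disjoint intervals of length at most $b$ factorizes in the limit. With stationarity, this shows that the limit laws $\mu_v^\pm$ of $V_v^\pm$ satisfy $\mu_{v+v'}^\pm=\mu_v^\pm*\mu_{v'}^\pm$. They are thus the marginals of two L\'evy processes, which need not be Gaussian. Put $\Phi=\mathcal N(0,J^{-1}\mathrm{Id})$ and
\[
G^\pm=\mu_1^\pm*\Phi,\qquad G^0=\mu_{v_0}^-*\mu_{1-v_0}^+*\Phi .
\]

Rounding changes a summary by $o_p(1)$. By Scheff\'e's lemma, adding Gaussian noise turns weak convergence into convergence in total variation. Hence $G_T^\pm\to G^\pm$ and, given $U=u$,
\begin{equation}\label{prod}
\mathrm{law}(Y_1,\dots,Y_N)\to(G^-)^{\otimes(u-1)}\otimes G^0\otimes(G^+)^{\otimes(N-u)},
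\end{equation}
all in total variation.

For each $y$, $\widehat g^\pm(y)$ is an average of at least $m/b-2$ bounded, identically distributed variables. Its variance is $O(b/m)$ by \eqref{mix}, and its mean converges to the density of $G^\pm$ at $y$. Scheff\'e's argument gives $\TV(\widehat g^\pm,G^\pm)=o_p(1)$. As $N$ is fixed, Theorem \ref{T1}{\bf a} and \eqref{info} now give
\begin{equation}\label{qhat}
\widehat q_w\le q_{w,N}(G_T^-,G_T^+)+o_p(1)\le e^{-w\theta}+o_p(1),\qquad1\le w\le N.
\end{equation}

\medskip\noindent{\bf Step 6: the actual miss probability.}
Condition on $\widehat g^\pm$. This fixes $w\in[n,N]$ and, by Step 2, does not change the law of $(U,Y_1,\dots,Y_N)$. It remains to deal with the one block whose law is $G^0$.

\emph{Case 1: $\TV(G^-,G^+)\le n^{-1/4}$.} By Lemma \ref{Lmixed}, $\TV(G^0,G^-)\le\varepsilon_n$, where $\varepsilon_n\to0$ as $n\to\infty$ for fixed $J$ and $\tau$. By \eqref{prod}, the law of $(U,Y_1,\dots,Y_N)$ is within $\varepsilon_n+o_p(1)$ of the law in Definition \ref{D1} for $(\widehat g^-,\widehat g^+)$. The miss probability is therefore at most $\widehat q_w+\varepsilon_n+o_p(1)$.

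\emph{Case 2: $\TV(G^-,G^+)>n^{-1/4}$.} By \eqref{basic}, $I(\widehat g^-,\widehat g^+)\ge n^{-1/2}/2-o_p(1)$. Let the window be $[j,j+w-1]$, so that the output consists of blocks $j,\dots,j+w$. All $Z_u$ are positive.
\begin{itemize}
\item If $U<j$, comparison with the window one step to the left gives $Z_{j+w-1}\ge Z_{j-1}$. That is, the $w$ post-change blocks $j,\dots,j+w-1$ are jointly at least as likely under $\widehat g^-$ as under $\widehat g^+$.
\item If $U>j+w$, comparison with the window one step to the right gives $Z_j\ge Z_{j+w}$. That is, the $w$ pre-change blocks $j+1,\dots,j+w$ are jointly at least as likely under $\widehat g^+$ as under $\widehat g^-$.
\end{itemize}
Neither event involves block $U$. By \eqref{prod}, \eqref{pair} and a union bound over $j$, the miss probability is at most $2n^4e^{-\sqrt n/2}+o_p(1)$.

Combining the two cases with the cost from Step 3,
\begin{equation}\label{miss}
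\PP(\eta\notin\widehat W_k)\le\EE\,\widehat q_w+\varepsilon_n'+o(1),
\end{equation}
where $\varepsilon_n'$ depends only on $(n,J,\tau)$ and tends to $0$ as $n\to\infty$. The subsequence in Step 5 was extracted from an arbitrary one, so \eqref{qhat} and \eqref{miss} hold along the full sequence.

\medskip\noindent{\bf Step 7: conclusion.}
By \eqref{basic}, $n^{-2}/2+o(1)\le bI\le n^{-2}+o(1)$. In particular $\theta$ is bounded away from zero.

For the confidence interval, $\widehat q_w\le\delta$, so \eqref{miss} bounds the miss probability by $\delta+\varepsilon_n'+o(1)$. By \eqref{qhat}, with probability tending to one, $w\le\max\{n,\lceil\theta^{-1}\log(1/\delta)\rceil+1\}$. On that event
\[
I\,|\widehat W_k|=(w+1)\,bI\le\frac{\tau\log(1/\delta)}{1-\zeta}+\frac{n+3}{n^2}+o(1).
\]

For the point estimator, put $z=(2\epsilon+1)I/\tau$ and $w_*=\lfloor(2\epsilon+1)/b\rfloor-1$. If $w_*<n$, then $e^{-z}\ge1-C/n$ and the trivial bound $1$ suffices. Otherwise $|\widehat W_k|\le2\epsilon+1$, so $\eta\in\widehat W_k$ implies $|\widehat\eta_k-\eta|\le\epsilon$. If $w_*>N$, then $\widehat q_w=0$. If $n\le w_*\le N$, then $wb\ge2\epsilon+1-2b$, and \eqref{qhat} gives $\EE\,\widehat q_w\le e^{-z}+C(\zeta+n^{-2})+o(1)$. In all cases
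\[
\PP(|\widehat\eta_k-\eta|>\epsilon)\le e^{-z}+C(\zeta+1/n)+\varepsilon_n'+o(1).
\]

Choosing $\zeta$ small, then $J$ large, then $n$ large makes all the excess terms arbitrarily small for large $T$, uniformly over the laws, $k$ and $\epsilon$. A diagonal choice of $(J_T,n_T)$ completes the proof. \qed

\subsection*{Proof of Theorem \ref{T3}}

Step 1, the conditioning on $\widehat f^\pm$ and the proof of \eqref{pilot} did not use $H\to0$. The zones are now exactly independent. By \eqref{pilot} with $y=n$ and Lemma \ref{Lshift}, at a cost $Cn^{-1/2}$ the position of $\eta$ among the $N$ observations is uniform and independent of the data.

The product $NH$ is bounded, so $N\,H(\widehat f^\pm,f^\pm)\to0$. Since $H$ is subadditive over products, the laws in Definition \ref{D1} for $(\widehat f^-,\widehat f^+)$ and for $(f^-,f^+)$ are within $o(1)$ in total variation. Using Theorem \ref{T1}{\bf a}, uniformly in $w$,
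\[
\PP(\eta\notin\widehat W_k)\le\widehat q_w+Cn^{-1/2}+o(1),\qquad\widehat q_w\le e^{-wI}+o(1).
\]
This gives the coverage and the bound for the point estimator. For fixed $\zeta>0$, the width $w_0=\lfloor(1+\zeta)\log(1/\delta)/I\rfloor+1$ satisfies $e^{-w_0I}\le\delta^{1+\zeta}<\delta$. Hence the selected width is at most $w_0$ for large $T$. A diagonal choice of $n$ and $\zeta$ finishes the proof. \qed

\section{Proof of Theorem \ref{T4}}

The upper bounds follow from Theorem \ref{T2}{\bf b}, with $\gamma_T=c_T/\omega_T$, and from Theorem \ref{T3}. For the lower bounds write $c$ and $\epsilon$ for $c_T$ and $\epsilon_T$, and put $w=2\epsilon+1$. Fix smooth densities $\psi_0,\psi_1$ supported in disjoint subcubes of $(0,1)^p$. We take $L_0$ to be at least twice their H\"older constants. The change point ranges over $[\vartheta T,(1-\vartheta)T]$.

\medskip\noindent{\bf Step 1: a rare mode visited in clusters.}
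Let $\xi_t$, $t\in\mathbb Z$, be independent Bernoulli variables with mean $\lambda=1-e^{-c/\tau}$. Put
\[
\sigma_t=\mathbf 1\{t>\eta\}\max(\xi_{t-\tau+1},\dots,\xi_t).
\]
Given $(\sigma_t)$, let the $X_t$ be independent with densities $\psi_{\sigma_t}$. Both segments are stationary, with
\[
f_0=\psi_0,\qquad f_1=e^{-c}\psi_0+(1-e^{-c})\psi_1,\qquad I_1=c .
\]

We check Assumption \ref{A1}{\bf c}. After the change, $\sigma_t$ and $\sigma_{t+j}$ are independent for $j\ge\tau$. For $1\le j<\tau$, convexity of $j\mapsto(1-\lambda)^j$ gives
\[
0\le\mathrm{Corr}(\sigma_t,\sigma_{t+j})=\frac{(1-\lambda)^j-(1-\lambda)^\tau}{1-(1-\lambda)^\tau}\le1-\frac j\tau .
\]
The covariance of $\phi(X_t)$ and $\phi(X_{t+j})$ is this correlation times $\Var\,\EE(\phi(X_t)\mid\sigma_t)$. Since $1+2\sum_{j<\tau}(1-j/\tau)=\tau$, the assumption holds.

We check \eqref{mix}. For $j\ge\tau$, $\alpha_j=0$. For $j<\tau$, the past and the future share at most $\tau-1$ of the $\xi_t$. Setting these to zero in the future makes it independent of the past, and changes it with probability at most $\tau\lambda$. So $\alpha_j\le2\tau\lambda$. Thus \eqref{mix} holds for large $T$ if $c\to0$, and always if $\tau=1$.

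Except on an event of probability at most $(\tau-1)\lambda$, the data are generated from the sequence $\xi_t\mathbf 1\{t>\eta\}$ by a random mechanism that does not depend on $\eta$. That sequence is an instance of the model in Theorem \ref{T1}{\bf c}, with $\rho=e^{-c/\tau}$. Applying \eqref{lower} to the integers within $\epsilon$ of $\widehat\eta$ gives
\[
\max_\eta\PP(|\widehat\eta-\eta|>\epsilon)\ge e^{-wc/\tau}-e^{-((1-2\vartheta)T-1)c/\tau}-(\tau-1)\lambda .
\]
This proves the lower bound in the first case of part {\bf a}. With $\tau=1$ the observations are independent, which proves part {\bf b}.

\medskip\noindent{\bf Step 2: below the signal-to-noise threshold.}
Now let $\lambda=1-e^{-c}$. Place $2d$ rescaled copies $\psi_{j,+},\psi_{j,-}$, $1\le j\le d$, of $\psi_1$, each a probability density, on disjoint cubes of side $\asymp d^{-1/p}$ inside the cube supporting $\psi_1$. For $\nu\in\{+,-\}^d$ take independent observations with
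\[
f_0=(1-\lambda)\psi_0+\frac\lambda d\sum_j\psi_{j,\nu_j},\qquad
f_1=(1-\lambda)\psi_0+\frac\lambda d\sum_j\psi_{j,-\nu_j}.
\]
Then $I_1=c$. The added terms have H\"older constant $O(\lambda d^{r/p})$, so we may take $d\asymp\lambda^{-p/r}$.

Let $\overline\PP_\eta$ be the law of the data when $\nu$ is uniform. Call an observation rare if it does not come from $\psi_0$, and call $j$ its pair. The joint law of the rare times and their pairs does not depend on $\eta$. Given these, a rare observation that is alone in its pair has a uniform sign, independent of all other signs, whatever the value of $\eta$. So for $\eta<\eta'$, the distance $\TV(\overline\PP_\eta,\overline\PP_{\eta'})$ is at most the probability that a rare observation in $(\eta,\eta']$ shares its pair with another one:
\[
\TV(\overline\PP_\eta,\overline\PP_{\eta'})\le(\eta'-\eta)\,T\lambda^2/d .
\]

Fix an integer $l$. Since $w=o(T)$, there are $l$ admissible dates spaced $w$ apart. As $w\lambda$ is bounded and $T\lambda/d\asymp Tc^{1+p/r}\to0$, their laws are within $o(1)$ of one another. The events that $\widehat\eta$ is within $\epsilon$ of the respective dates are disjoint. Hence, at one of these dates, the success probability is at most $1/l+o(1)$. Let $l\to\infty$. \qed

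\section{Additional technical results}

\begin{lemma}\label{Lkde}
Under Assumption \ref{A1}, if $S$ lies in a segment with density $f$, then $\widehat f_S$ is a probability density and $\EE\,H(\widehat f_S,f)\le C\omega_TT/|S|$.
\end{lemma}

\begin{proof}
The kernel $\mathcal K$ is a probability density, and hence so is $\widehat f_S$. The mean $\bar f=\EE\widehat f_S$ is the multilinear interpolant of the averages of $f$ over cubes of side $h$. This operation is positive, has range $O(h)$ and reproduces affine functions. Since $r\le2$, it follows that $|\bar f-f|\le Ch^r$. All the functions are supported in a fixed bounded set, so $H(\bar f,f)\le\int|\bar f-f|\le Ch^r$.

The value $\widehat f_S(x)$ is an average of terms in $[0,h^{-p}]$. Assumption \ref{A1}{\bf c} therefore gives $\Var\widehat f_S(x)\le\tau\bar f(x)/(|S|h^p)$. Using $(\sqrt y-\sqrt z)^2\le(y-z)^2/z$, we get $\EE H(\widehat f_S,\bar f)\le C/(|S|h^p)$. Finally, $h^r=1/(Th^p)=\omega_T$.
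\end{proof}

\begin{lemma}\label{Lshift}
Let $U$ be uniform on an interval of $N$ integers and independent of $X$. Let $V$ be an integer-valued function of $X$, and $v$ an integer. For every $l\ge0$, the laws of $(X,V+U)$ and $(X,v+U)$ are within $\PP(|V-v|>l)+l/N$ in total variation.
\end{lemma}

\begin{proof}
Given $X$, the two conditional laws are uniform on translates of one interval, and their distance is $\min(1,|V-v|/N)$.
\end{proof}

\begin{lemma}\label{Lscore}
Let $f^\pm$ and $\widehat f^\pm$ be sequences of probability densities with $H(\widehat f^\pm,f^\pm)=o(H)$, where $H=H(f^-,f^+)$. Fix $\beta\in(0,1)$, and let $\Lambda=\Lambda_\beta(f^-,f^+)$. Define $\widehat H$ and $\phi=\phi_\beta$ as in Algorithm 1. Then $\widehat H/H\to1$ and
\[
\int\phi f^-=-\beta\Lambda+o(H),\qquad\int\phi f^+=(1-\beta)\Lambda+o(H),\qquad
\int\phi^2\{(1-\beta)f^-+\beta f^+\}=\Lambda+o(H).
\]
\end{lemma}

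\begin{proof}
The first claim follows from the triangle inequality for $\sqrt H$. The three identities hold exactly with $\widehat f^\pm$ and $\widehat\Lambda=\Lambda_\beta(\widehat f^-,\widehat f^+)$ in place of $f^\pm$ and $\Lambda$.

The map $(y,z)\mapsto(z^2-y^2)/\sqrt{(1-\beta)y^2+\beta z^2}$ is positively homogeneous of degree one and smooth away from the origin, so it is Lipschitz. Applying it to the square roots of the densities gives $|\widehat\Lambda^{1/2}-\Lambda^{1/2}|=o(\sqrt H)$. By \eqref{lam}, $\widehat\Lambda=\Lambda+o(H)$.

For either sign, write $f=f^\pm$ and $\widehat f=\widehat f^\pm$. Since $|\phi|\le1/\min(\beta,1-\beta)$,
\[
\|\phi f^{1/2}\|_{L_2}=\|\phi\widehat f^{1/2}\|_{L_2}+o(\sqrt H)=O(\sqrt H).
\]
This proves the third identity. The first two follow from
\[
\Big|\int\phi(f-\widehat f)\Big|\le H(f,\widehat f)^{1/2}\big(\|\phi f^{1/2}\|_{L_2}+\|\phi\widehat f^{1/2}\|_{L_2}\big)=o(H).\qedhere
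\]
\end{proof}

\begin{lemma}\label{Lgrid}
For every $\zeta>0$ there is $J_0$ with the following property. Let $J\ge J_0$ and $\lambda>0$, and let two pairs of laws satisfy $\Lambda_{j/J}(G^-,G^+)\ge\lambda\Lambda_{j/J}(f,g)$ for $1\le j<J$. Then $D(G^-,G^+)\ge(1-\zeta)\lambda D(f,g)$.
\end{lemma}

\begin{proof}
For $x\ge0$ and $0<s<1$,
\[
x^s=\frac{\sin\pi s}\pi\int_0^\infty t^{s-1}\frac x{x+t}\,dt .
\]
Subtract this from its tangent line at $x=1$ and substitute $\beta=1/(1+t)$. The result is
\[
1-s+sx-x^s=\int_0^1\beta(1-\beta)\frac{(x-1)^2}{1-\beta+\beta x}\,\nu_s(d\beta),
\]
where $\nu_s$ is the $\mathrm{Beta}(1-s,s)$ law. Put $x=g/f$, multiply by $f$ and integrate, treating points with $f=0$ by continuity. For every pair of laws we obtain
\[
D_s=\int L_\beta\,\nu_s(d\beta),\qquad L_\beta:=\beta(1-\beta)\Lambda_\beta .
\]
Moreover $L_\beta\le4D$, by \eqref{basic} and \eqref{lam}.

Fix a small $a>0$. By concavity and nonnegativity of $s\mapsto D_s$, there is $s\in[a,1-a]$ with $D_s(f,g)\ge(1-2a)D(f,g)$. Choose $a'>0$, depending only on $a$, such that $\nu_s([a',1-a'])\ge1-a$ for all $s\in[a,1-a]$. For $\beta\in[a',1-a']$ and the nearest grid point $\beta'$, the ratios $\beta'/\beta$ and $(1-\beta')/(1-\beta)$ tend to $1$ uniformly as $J\to\infty$. So for large $J$, and every pair of laws, each of $L_\beta$ and $L_{\beta'}$ is at least $1-a$ times the other. Therefore
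\[
D_s(G^-,G^+)\ge(1-a)^2\lambda\int_{a'}^{1-a'}L_\beta(f,g)\,\nu_s(d\beta)\ge(1-a)^2(1-6a)\,\lambda D(f,g).
\]
Take $a$ small enough.
\end{proof}

\begin{lemma}\label{Lmixed}
Fix a dimension, a nondegenerate Gaussian law $\Phi$ and a constant $C$. For every $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. Let $(\mu_v^-)$ and $(\mu_v^+)$ be the marginals of two L\'evy processes with $\int|x|^2d\mu_1^\pm\le C$ and $\TV(\mu_1^-*\Phi,\mu_1^+*\Phi)\le\varepsilon'$. Then for all $v\in[0,1]$,
\[
\TV(\mu_v^-*\mu_{1-v}^+*\Phi,\ \mu_1^-*\Phi)\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\varepsilon'\to0$. By tightness we may assume that $\mu_1^-$ and $\mu_1^+$ converge weakly. The characteristic function of $\Phi$ has no zeros, so the two limits are the same law $\mu$. A weak limit of infinitely divisible laws is infinitely divisible, and the characteristic exponents converge to its exponent (Sato, 1999, Section 7). The exponent of $\mu_v^-*\mu_{1-v}^+$ is a convex combination of the exponents of $\mu_1^-$ and $\mu_1^+$, so this law also converges weakly to $\mu$. After convolution with $\Phi$, both laws in the display converge to $\mu*\Phi$ in total variation. This is a contradiction.
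\end{proof}

\end{document}
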